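# A Short Proof of Random Walk Learnability for Thresholds of Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson and Wimmer showed that thresholds of parities (TOP) of weight $w$ are properly learnable in the uniform random walk model in time $n^{O(\log(w/\epsilon))}$. Their proof analyzes a recursive elimination search and then invokes the Harmonic Sieve. We give a short, self-contained proof of the same theorem. The search is replaced by a formula: once logarithmically many well-chosen bits of a heavy parity are guessed, each of its bits is the sign of an average that the walk can estimate. Boosting is handled by a single quadratic potential. In a separate section, which the short proof does not use, we also reduce the running time to a polynomial.

**Keywords:** computational learning theory, random walks, TOP learning, heavy Fourier coefficients, boosting

## 1. Introduction

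A learner with membership queries can find the large Fourier coefficients of a bounded function in polynomial time (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993). The Harmonic Sieve of Jackson (1997) combines this ability with boosting to learn DNF under the uniform distribution. Bshouty et al. (2005) showed that DNF remains efficiently learnable when the learner can only watch a random walk.

**Definition 1** *The* uniform random walk oracle *for $f$ starts at a uniform $x\in\{0,1\}^n$ and reports $\langle x,f(x)\rangle$. At each later call it chooses a uniform $i\in[n]$, overwrites $x_i$ with a uniform bit, and reports $\langle i,x,f(x)\rangle$. We say that coordinate $i$ has been* updated.

With queries, the Harmonic Sieve also learns the following richer class.

**Definition 2** *A function $f:\{0,1\}^n\to\{-1,1\}$ is a* TOP of weight at most $w$ *if $f(x)=\operatorname{sgn}\big(\sum_a w_a(-1)^{a\cdot x}\big)$ for integers $w_a$, $a\in\{0,1\}^n$, with $\sum_a|w_a|\le w$. We take $\operatorname{sgn}(0)=1$.*

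The parities in a TOP may have any degree, whereas the method of Bshouty et al. detects only those of low degree. Roch (2007) learned TOP efficiently from a different walk, which updates the coordinates in a fixed cyclic order. For the walk of Definition 1, Jackson and Wimmer (2014) gave a quasi-polynomial algorithm and left polynomial time open. We know of no other proof of their theorem.

### 1.1 Our Results

We reprove the main theorem of Jackson and Wimmer (their Theorem 3, made quantitative in their Theorem 19), including their observation that the learner can be proper.

**Theorem 3** *Given a uniform random walk oracle for a TOP $f$ of weight at most $w$, one can find, with probability at least $1-\delta$ and in time $n^{O(\log(w/\epsilon))}\log(1/\delta)$, a TOP that differs from $f$ on at most an $\epsilon$ fraction of $\{0,1\}^n$.*

As usual, the proof has two parts.

1. *Fourier detection* (Section 3). The original proof uses a recursive procedure that maintains two restrictions and branches on noisy estimates. Eight lemmas (9–15 and 17 there) establish its termination, invariants, correctness and depth. We estimate one table, fixed in advance, and read the candidates from it. Correctness is one lemma, proved by choosing a set that minimizes a potential.
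2. *Hypothesis construction* (Section 4). In place of the Harmonic Sieve and the boosting theorem behind it, we add one signed parity at a time and check that a mean square decreases.

The only outside result used is Hoeffding's inequality. Even Parseval's identity is not needed.

Several ideas come from earlier work. From Jackson and Wimmer we keep the devices of resetting the walk and waiting for prescribed steps. We also keep their reason for the logarithm: the Fourier mass around a heavy coefficient can shrink by a constant factor only logarithmically often. Identifying a vector by a few of its coordinates is likewise central to Wigderson and Yehudayoff (2016). Guessing a few bits and voting on the rest is the pattern of Rackoff's proof of the Goldreich–Levin theorem (see Goldreich, 2001) and of Levin (1993), although those algorithms query pairs of distant points. Our booster is an instance of boosting as gradient descent (Mason et al., 1999), and its stopping rule rests on the discriminator argument of Hajnal et al. (1993).

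The proof of Theorem 3 ends with Section 4. Section 5 is a supplement. It gives a second, less elementary detection algorithm, which makes the learner run in polynomial time.

## 2. Preliminaries

We assume $n\ge2$, $w\ge1$ and $0<\epsilon,\delta,\theta\le1/2$. Expectations are over uniform distributions. We write $\oplus$ for bitwise addition modulo 2, $e_i$ for the $i$th unit vector and $|y|$ for Hamming weight. For $S\subseteq[n]$, let $Q_S$ be the subgroup of vectors in $\{0,1\}^n$ that vanish outside $S$.

Let $\chi_a(x)=(-1)^{a\cdot x}$. For $g:\{0,1\}^n\to[-1,1]$, the *Fourier coefficients* and the *autocorrelation* of $g$ are

$$\hat g(a)=\mathbf E_x[g(x)\chi_a(x)],\qquad A(y)=\mathbf E_x[g(x)g(x\oplus y)].$$

We call $c$ *$\theta$-heavy* if $|\hat g(c)|\ge\theta$.

Hoeffding's (1963) inequality states that the average of $M$ independent variables in $[-C,C]$ is within $\tau$ of its expectation, except with probability at most $2\exp(-M\tau^2/(2C^2))$.

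We record a *step* of the walk as a pair $(i,b)\in\Omega=[n]\times\{0,1\}$, where $i$ is the updated coordinate and $b=1$ if its value changed. Each step is uniform in $\Omega$ and independent of the past. A *fresh walk* is a labeled stretch of the walk whose starting point is uniform and independent of all stretches used before.

**Lemma 4** *Except with probability $\delta$, we can obtain $M$ fresh walks of length $t$ from $O((M+\log(1/\delta))(n\log n+t))$ oracle calls.*

**Proof** Let the oracle run for $\lceil n\ln(2n)\rceil$ steps. By a union bound, every coordinate is updated with probability at least $1/2$. This event depends only on the reported indices, and given that it occurs, the current point is uniform and independent of earlier stretches. In that case, record the next $t$ steps. By Hoeffding's inequality, $O(M+\log(1/\delta))$ attempts yield $M$ successes except with probability $\delta$. ■

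## 3. Finding the Heavy Parities

In this section we have a random walk oracle for some $g:\{0,1\}^n\to[-1,1]$, and we build a list containing all of its $\theta$-heavy vectors.

### 3.1 Utility Estimates

**Lemma 5** *With additive error $\tau$ and failure probability $\delta$, we can estimate any $\hat g(a)$ in time $\mathrm{poly}(n,1/\tau)\log(1/\delta)$, and any $A(y)$ in time $\mathrm{poly}(n^{|y|+1},1/\tau)\log(1/\delta)$.*

**Proof** For $\hat g(a)$, average $g\chi_a$ over the starting points of fresh walks. For $A(y)$, take a fresh walk of length $|y|$, starting at $x$. With probability $(2n)^{-|y|}$, independently of $x$, it flips the coordinates in the support of $y$ in increasing order. Record $(2n)^{|y|}g(x)g(x\oplus y)$ if it does, and $0$ otherwise. This variable has mean $A(y)$ and magnitude at most $(2n)^{|y|}$. In both cases, apply Hoeffding's inequality and Lemma 4. ■

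### 3.2 Intuitive Description

If $g=\chi_c$, then $A(e_i)=(-1)^{c_i}$, so the autocorrelation displays $c$ bit by bit. For general $g$, the other parities interfere. Averaging $\chi_c(y)A(y\oplus e_i)$ over $y\in Q_S$ cancels every parity that disagrees with $c$ on $S$, and computing this average requires only the bits of $c$ in $S$. We show that one small set $S$ makes the sign right for all $i$ at once. We can then afford to try every small set and every assignment to it.

### 3.3 VOTE Algorithm

**Algorithm 1: VOTE**$(g,\theta)$

1. Let $k=\lfloor\log_{3/2}(1/\theta^2)\rfloor$.
2. For every $y$ with $|y|\le k+1$, obtain an estimate $\tilde A(y)$ within $\theta^2/4$ of $A(y)$.
3. For every $S\subseteq[n]$ with $|S|\le k$ and every $b\in Q_S$, list the vector $a$ defined by
$$(-1)^{a_i}=\operatorname{sgn}\ \mathbf E_{y\in Q_S}\big[\chi_b(y)\tilde A(y\oplus e_i)\big],\qquad i\in[n].$$

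**Lemma 6** *If $c$ is $\theta$-heavy, then there is a set $S$ with $|S|\le k$ such that, for every $i\in[n]$,*

$$(-1)^{c_i}\,\mathbf E_{y\in Q_S}\big[\chi_c(y)A(y\oplus e_i)\big]\ \ge\ \theta^2/3. \tag{1}$$

**Proof** Put $u=g\chi_c$, and for $S\subseteq[n]$ define

$$N(S)=\mathbf E_{y\in Q_S}[\chi_c(y)A(y)]=\mathbf E_x\mathbf E_{y\in Q_S}[u(x)u(x\oplus y)].$$

Here $x$ and $x\oplus y$ are two independent uniform points of a random coset of $Q_S$. So $N(S)$ is the average, over cosets, of the squared mean of $u$ on the coset. By convexity,

$$\theta^2\le(\mathbf E[u])^2\le N(S)\le1.$$

Choose $S$ to minimize $(3/2)^{|S|}N(S)$. Comparison with $\emptyset$ gives $(3/2)^{|S|}\theta^2\le1$, so $|S|\le k$. Comparison with $S\cup\{i\}$ gives $N(S\cup\{i\})\ge\frac23N(S)$ for every $i$.

Whether or not $i\in S$, adding $e_i$ with probability $1/2$ to a uniform element of $Q_S$ gives a uniform element of $Q_{S\cup\{i\}}$. Hence $N(S\cup\{i\})$ is the mean of $N(S)$ and the left side of (1). That left side therefore equals

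$$2N(S\cup\{i\})-N(S)\ \ge\ N(S)/3\ \ge\ \theta^2/3.\qquad■$$

**Theorem 7** *In time $n^{O(\log(1/\theta))}\log(1/\delta)$, **VOTE** outputs a list that, with probability at least $1-\delta$, contains every $\theta$-heavy vector.*

**Proof** The table has at most $(n+1)^{k+1}$ entries, and there are at most $(2n+1)^k$ pairs $(S,b)$, each requiring $n$ sums of at most $2^k$ terms. The time bound follows from Lemma 5, with $\delta$ divided among the entries.

Suppose that the estimates are accurate and $c$ is $\theta$-heavy. Take $S$ from Lemma 6, and let $b\in Q_S$ agree with $c$ on $S$, so that $\chi_b=\chi_c$ on $Q_S$. Replacing $A$ by $\tilde A$ changes the left side of (1) by at most $\theta^2/4$, so it stays positive. Thus the vector listed for $(S,b)$ is $c$. ■

## 4. TOP Learning

The learner maintains an integer combination $H$ of parities. It weights each point by how far the margin $fH$ falls short of a target $R$.

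**Algorithm 2: LEARN**$(w,\epsilon)$

1. Let $R=\lceil3(2w+1)/\epsilon\rceil$, $B=R+R^2$ and $H=0$.
2. Repeat $R^2$ times:
   - Let $m=\max(0,R-fH)$ and $L=\mathbf{VOTE}(fm/B,\,3/B)$.
   - Estimate $\mathbf E[fm\chi_a]$ within $1$ for each $a\in L$.
   - If every estimate has magnitude less than $2$, leave the loop.
   - Otherwise choose an $a$ whose estimate has magnitude at least $2$, let $\sigma$ be the sign of that estimate, and add $\sigma\chi_a$ to $H$.
3. Return $\operatorname{sgn}(H)$.

**Proof of Theorem 3** The weight of $H$ never exceeds $R^2$. So the output is a TOP, and $fm/B$ takes values in $[-1,1]$. Since $m(x)$ can be computed from $x$ and $f(x)$, the oracle for $f$ provides one for $fm/B$. As $B=O(w^2/\epsilon^2)$, Theorem 7 and Lemma 5 give the stated running time, with all lists and estimates correct except with probability $\delta$. Assume that they are correct. Wherever $\operatorname{sgn}(H)\ne f$ we have $fH\le0$, and hence $m\ge R$. It therefore suffices to show that $\mathbf E[m]\le\epsilon R$ for the final $H$.

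*Suppose that all $R^2$ additions are made.* Each added function $h=\sigma\chi_a$ satisfies $\mathbf E[fmh]\ge1$. The new weight $m'=\max(0,R-fH-fh)$ is at most $|m-fh|$, so

$$\mathbf E[m'^2]\le\mathbf E[m^2]-2\,\mathbf E[fmh]+1\le\mathbf E[m^2]-1.$$

Initially $\mathbf E[m^2]=R^2$, so at the end $m=0$ everywhere.

*Suppose that the loop is left early.* Then $|\mathbf E[fm\chi_a]|<3$ for every $a$: by the estimates if $a\in L$, and by Theorem 7 if $a\notin L$. Write $f=\operatorname{sgn}(F)$ as in Definition 2. The function $2F+1$ is odd-valued and has the sign of $f$, so $f\cdot(2F+1)\ge1$. It is also a combination of parities of total weight at most $2w+1$. Hence

$$\mathbf E[m]\le\mathbf E[fm\,(2F+1)]\le3(2w+1)\le\epsilon R.\qquad■$$

If $w$ is not known, run **LEARN**$(2^j,\epsilon/2)$ for $j=0,1,\dots$, and estimate the error of each hypothesis within $\epsilon/4$. Allow failure probability $\delta/2^{j+1}$ at stage $j$, and accept the first hypothesis whose estimate is at most $3\epsilon/4$. With probability at least $1-\delta$, this happens while $2^j<2w$, and the accepted hypothesis has error at most $\epsilon$.

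## 5. Polynomial-Time Detection

**VOTE** is quasi-polynomial because it enumerates, and waits for, particular sequences of steps. Here we use every sequence that the walk produces. We maintain a space of functions of the steps that has small dimension and nearly contains every heavy parity.

The compression scheme is adapted from the iterated projections that Li and Liu (2022) use to cluster mixtures. The same kind of sweep appears in matrix product state tomography (Cramer et al., 2010) and its agnostic version (Bakshi et al., 2024). Our last step is the standard way of sampling from such a state (Ferris and Vidal, 2012). What we add is the reduction from Fourier detection with a random walk.

### 5.1 Functions of the Steps

Let $\mathcal F_t$ be the space of real functions on $\Omega^t$, with $\langle\phi,\phi'\rangle=\mathbf E[\phi\phi']$. Thus $\mathcal F_0=\mathbb R$ and $\mathcal F_t=\mathcal F_{t-1}\otimes\mathcal F_1$. For $\omega\in\Omega^t$, let $y(\omega)\in\{0,1\}^n$ be the net displacement, and put $\psi_a^t(\omega)=\chi_a(y(\omega))$. Then $\psi_a^t=(\psi_a^1)^{\otimes t}$ is a unit vector. Fourier expansion gives $A(y)=\sum_a\hat g(a)^2\chi_a(y)$, and therefore

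$$
\begin{aligned}
K_t(\phi,\phi')&:=\mathbf E_{x,\omega,\omega'}\big[g(x)\,g(x\oplus y(\omega)\oplus y(\omega'))\,\phi(\omega)\phi'(\omega')\big]\\
&=\sum_a\hat g(a)^2\langle\phi,\psi_a^t\rangle\langle\phi',\psi_a^t\rangle.
\end{aligned}\tag{2}
$$

The first line is an expectation over a fresh walk of length $2t$. The second line and Parseval's identity show that $K_t$ is positive semidefinite with trace at most $1$.

The functions $v_{(i,\beta)}(j,b)=\sqrt n\,\mathbf 1[j=i](-1)^{\beta b}$, for $(i,\beta)\in\Omega$, form an orthonormal basis of $\mathcal F_1$, and

$$\psi_c^1=n^{-1/2}\sum_{i=1}^n v_{(i,c_i)}.\tag{3}$$

For a word $z\in\Omega^t$, put $v_z=v_{z_1}\otimes\dots\otimes v_{z_t}$. We say that $z$ *spells* $c$ if its set of letters is exactly $\{(i,c_i):i\in[n]\}$.

### 5.2 SWEEP Algorithm

**Algorithm 3: SWEEP**$(g,\theta)$

1. Let $T=\lceil n\ln(16n)\rceil$, $d=\lceil6T/\theta^2\rceil$ and $V_0=\mathcal F_0$.
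2. For $t=1,\dots,T$:
   - On $W_t=V_{t-1}\otimes\mathcal F_1$, estimate $K_t$ by a symmetric $\tilde K_t$, within $1/d$ in operator norm.
   - Let $V_t$ be spanned by the top $\min(d,\dim W_t)$ eigenvectors of $\tilde K_t$.
3. With $P$ the orthogonal projection onto $V_T$, draw $z\in\Omega^T$ with probability $\|Pv_z\|^2/\dim V_T$. If $z$ spells a vector, return that vector.

**Lemma 8** ***SWEEP** can be implemented in time $\mathrm{poly}(n,1/\theta)$ so that, with probability at least $1/2$, all its estimates are accurate.*

**Proof** Store an orthonormal basis of each $V_t$ by its coordinates in the product basis of $W_t$, which has at most $2nd$ elements. These bases can then be evaluated at any $\omega\in\Omega^t$ with at most $t$ matrix–vector products.

By (2), a fresh walk gives an unbiased sample of every matrix entry of $K_t$ on $W_t$. Each sample has second moment at most $1$, since $|g|\le1$ and $\omega,\omega'$ are independent. The symmetrized average over $M$ walks thus has expected squared Frobenius error at most $(2nd)^2/M$. With $M=64Tn^2d^4$, Markov's inequality bounds the error by $1/(2d)$, except with probability $1/(4T)$. We allow a further $1/(4T)$ per round for Lemma 4.

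For Step 3, choose a uniform basis vector $\phi$ of $V_T$, and write $\phi=\sum_{s\in\Omega}\phi_s\otimes v_s$ with $\phi_s\in V_{T-1}$. Take $s$ as the last letter with probability $\|\phi_s\|^2$, and continue with $\phi_s/\|\phi_s\|$. The probability of a word $z$ telescopes to $\langle\phi,v_z\rangle^2$, whose average over $\phi$ is $\|Pv_z\|^2/\dim V_T$.

Exact arithmetic is not needed. In polynomial time, Jacobi's method gives, to $p$ bits, an orthogonal matrix that diagonalizes a symmetric matrix within $2^{-p}$ of its input. We define $\tilde K_t$ and $V_t$ by these exact matrices. Unit vectors of $\mathcal F_t$ are pointwise at most $(2n)^{t/2}$ in magnitude. So polynomially many bits keep the rounding errors within the spare $1/(2d)$, and change the distribution of $z$ by an exponentially small amount. ■

**Lemma 9** *If its estimates are accurate, **SWEEP** returns any given $\theta$-heavy $c$ with probability at least $1/(5d)$.*

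**Proof** Let $U_t$ be the orthogonal complement of $V_t$ in $W_t$. By the trace bound, every eigenvalue of $K_t$ on $W_t$ after the $d$th is at most $1/d$. By the min–max principle, the corresponding eigenvalues of $\tilde K_t$ are at most $2/d$. So (2) gives, for every unit vector $\phi\in U_t$,

$$\theta^2\langle\phi,\psi_c^t\rangle^2\le K_t(\phi,\phi)\le3/d.$$

The projection of $\psi_c^t$ onto $U_t$ therefore has squared length at most $3/(d\theta^2)\le1/(2T)$. Its projection onto $W_t$ has the same length as that of $\psi_c^{t-1}$ onto $V_{t-1}$. By Pythagoras, each round loses at most $1/(2T)$ of squared length, and so $\|P\psi_c^T\|^2\ge1/2$.

Expand $\psi_c^T$ in the basis $(v_z)$, and let $\psi'$ be the part supported on words that spell $c$. By (3), $\|\psi_c^T-\psi'\|^2$ is the probability that $T$ uniform indices fail to cover $[n]$, which is at most $ne^{-T/n}\le1/16$. Since $\|\psi'\|\le1$, Cauchy–Schwarz gives

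$$\sum_{z\text{ spells }c}\|Pv_z\|^2\ \ge\ \|P\psi'\|^2\ \ge\ \Big(\frac1{\sqrt2}-\frac14\Big)^2>\frac15.$$

Dividing by $\dim V_T\le d$ proves the lemma. ■

**Theorem 10** *In the uniform random walk model, a list containing all $\theta$-heavy vectors of $g:\{0,1\}^n\to[-1,1]$ can be found with probability at least $1-\delta$ in time $\mathrm{poly}(n,1/\theta)\log(1/\delta)$. Consequently, TOP is properly learnable in time $\mathrm{poly}(n,w,1/\epsilon)\log(1/\delta)$.*

**Proof** By Parseval's identity there are at most $1/\theta^2$ heavy vectors. By Lemmas 8 and 9, one run of **SWEEP** returns any given one with probability $\Omega(1/d)$. So it suffices to list the outputs of $O(d\log(1/(\theta\delta)))$ independent runs. For the second claim, use this list in place of **VOTE** in Algorithm 2. ■

## 6. Further Work

We have not tried to optimize the polynomial in Theorem 10, and it would be interesting to reach polynomial time by an argument as elementary as Lemma 6. Jackson and Wimmer also ask about learning TOP from walks with a biased product stationary distribution. Our arguments use the translation invariance of the uniform distribution and do not settle that question.

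## References

A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. arXiv:2411.04283, 2024.

N. Bshouty, E. Mossel, R. O'Donnell, and R. Servedio. Learning DNF from random walks. *Journal of Computer and System Sciences*, 71(3):250–265, 2005.

M. Cramer, M. Plenio, S. Flammia, R. Somma, D. Gross, S. Bartlett, O. Landon-Cardinal, D. Poulin, and Y.-K. Liu. Efficient quantum state tomography. *Nature Communications*, 1:149, 2010.

A. Ferris and G. Vidal. Perfect sampling with unitary tensor networks. *Physical Review B*, 85:165146, 2012.

O. Goldreich. *Foundations of Cryptography: Basic Tools*. Cambridge University Press, 2001.

O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *Proc. 21st STOC*, pages 25–32, 1989.

A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46(2):129–154, 1993.

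W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *Journal of Computer and System Sciences*, 55(3):414–440, 1997.

J. Jackson and K. Wimmer. New results for random walk learning. *Journal of Machine Learning Research*, 15:3815–3846, 2014.

E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

L. Levin. Randomness and nondeterminism. *Journal of Symbolic Logic*, 58(3):1102–1103, 1993.

J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. In *Proc. 54th STOC*, 2022. arXiv:2112.00706.

L. Mason, J. Baxter, P. Bartlett, and M. Frean. Boosting algorithms as gradient descent. In *Advances in Neural Information Processing Systems 12*, 1999.

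S. Roch. On learning thresholds of parities and unions of rectangles in random walk models. *Random Structures and Algorithms*, 31(4):406–417, 2007.

A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *Machine Learning*, 102(1):29–56, 2016.
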